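\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Basic}{\mathbf{Basic}}
\newcommand{\Simple}{\mathbf{Simple}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\fin}{\hfill$\dashv$}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Halting and Convergence Theorems for
User-Feedback Dialogues in Weighted Abduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a user-feedback dialogue, an abductive reasoner presents hypotheses and a
user comments on their properties. Motoura, Hoshino, Hosomi and Sadamasa
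introduced two types of such protocols, $\Basic$ and $\Simple$, and proved
halting and convergence theorems for them. This article derives their four
convergence theorems from one three-step argument. Call a property an
\emph{error} of a candidate if the candidate disagrees on it with every target.
A candidate then survives exactly as long as none of its errors has been
mentioned. We give self-contained proofs that:
(i) both types halt on hypotheses over finite domains, and on hypothesis graphs
under the $n$-bounded size constraint;
(ii) when feedback follows fixed targets, a dialogue that cannot be continued
has converged to them, provided that there is a single target in the case of
$\Simple$ and that, under the size constraint, every target has fewer than $n$
vertices.
The last assumption is missing from one of the original statements, although
its proof uses it. We show that it cannot be dropped.
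\end{abstract}

\end{frontmatter}

\section{Introduction}
\emph{Abduction} looks for hypotheses that explain given observations, and
\emph{weighted abduction} \cite{hobbs} ranks them by a numerical cost. The
cheapest hypothesis need not be the one that a user finds convincing. Motoura,
Hoshino, Hosomi and Sadamasa \cite{motoura} therefore let the reasoner and the
user take turns. The reasoner presents candidates, the user marks some of their
properties as positive, negative or neutral, and later candidates must respect
these marks. Their main result is that, under suitable conditions, such a
dialogue ends (\emph{halting}) and that its last candidates agree with the
user's targets wherever the targets agree with one another
(\emph{convergence}). A small example shows the idea of our proof.

\begin{example}
Let the candidates be sets of the literals $a=\mathtt{Leak(Tank)}$,
$b=\mathtt{Stuck(Valve)}$ and $c=\mathtt{Off(Pump)}$, and let the properties of
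a candidate be its subsets. Suppose that the target is $\{a,c\}$. Among the
errors of the candidate $\{a,b\}$ are $\{b\}$, which it wrongly has, and
$\{c\}$, which it wrongly lacks. Feedback on either would eliminate it, whereas
no feedback eliminates the target. Thus, as long as $\{a,b\}$ survives, two
survivors differ on a property that has not been mentioned. Neither type of
protocol lets the reasoner close the dialogue in this situation. \fin
\end{example}

\paragraph{Contributions of This Article}
We reprove the results listed in Table~\ref{table}.
\begin{enumerate}
\item
We prove one generic result, Theorem~\ref{main}, for both types of protocol,
with or without a size constraint. In \cite{motoura} the four convergence
theorems are proved one after another, through nine lemmata and two
propositions. Here they share a proof of three short steps, which never
compares one protocol with another.
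\item
For a single target graph, the dialogue ends in isomorphic copies of the
target, under the same conditions as convergence. We obtain this by counting
vertices and edges, where \cite{motoura} analyses the powers of a composite
embedding.
\item
Theorem 4.27 of \cite{motoura} is printed for every bound $n$, but its proof
invokes Lemma 4.25 there, which requires all targets to have fewer than $n$
vertices. We prove it under that assumption. Example~\ref{sharp} shows that,
without the assumption, it is false for every $n$.
\end{enumerate}

\begin{table}[ht]
\centering
{\scriptsize
\begin{tabular}{lll}
\toprule
Protocol & Conditions for convergence & Conditions for halting\\
\midrule
$\Basic$ on hypotheses & any target set (4.12) & finite domains (4.18)\\
$\Simple$ on hypotheses & one target (4.35) & finite domains (4.38)\\
$n$-bounded $\Basic$ on graphs & all targets of order $<n$ (4.27) & none (4.24)\\
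$n$-bounded $\Simple$ on graphs & one target, of order $<n$ (4.44) & none (4.41)\\
\bottomrule
\end{tabular}}
\caption{The results proved in Corollaries \ref{cor:hyp} and \ref{cor:graph},
with their numbers in \cite{motoura}. Target sets are non-empty. As in
\cite{motoura}, 4.12 and 4.35 are proved for arbitrary candidates and
properties.}
\label{table}
\end{table}

\paragraph{Organisation}
Section~\ref{sec:related} says which ideas are inherited.
Section~\ref{sec:logic} recalls hypotheses and hypothesis graphs.
Section~\ref{sec:protocols} defines the protocols, proves the theorem and
examines its assumptions.

\section{Related Work}\label{sec:related}
The framework and the results of Table~\ref{table} are due to \cite{motoura},
and we know of no later proof. All numbers refer to the arXiv version. That
article reports a preliminary version, presented at ECSQARU 2023, which omits
the $\Basic$ protocols and which we have not consulted.

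In \cite{motoura}, convergence is first established for $\Basic$ (Lemmata 4.10
and 4.11). It is carried over to the size constraint by repairing unconstrained
moves (Lemmata 4.25 and 4.26). For $\Simple$ it is proved by way of an inclusion
into $\Basic$ (Lemmata 4.29, 4.33 and 4.34, Propositions 4.7 and 4.30), and the
two transfers are then combined (Lemmata 4.42 and 4.43). We remove these
transfers by writing the rules of both types in terms of one notion, an
\emph{open} set, and by isolating one invariant, \eqref{invariant} below.

Several ingredients come from \cite{motoura} and are reproved here. These are
the plan of showing that an unfinished dialogue can be continued, the passage to
a subgraph with exactly $n$ vertices (Lemma 4.25), and the counting and renaming
arguments behind halting. Instances of \eqref{invariant} occur there in the
proofs of Theorem 4.12 and of Lemmata 4.25 and 4.29. The set of candidates
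consistent with all feedback is a \emph{version space} in the sense of Mitchell
\cite{mitchell}. The counting proof that mutually embeddable finite structures
are isomorphic is folklore.

\section{Hypotheses and Hypothesis Graphs}\label{sec:logic}
In this section we recall the setting of \cite{motoura} and prove the facts
about it that we need. Theorem~\ref{main} does not depend on them; they serve
only to apply it.

\subsection{Language and Semantics}
An alphabet has finitely many sorts, constants, first-order predicate symbols
$\mathtt p$ and second-order predicate symbols $\mathtt R$. There are no
function symbols, so a first-order term is a constant or a variable. A
\emph{literal} is an atom $\mathtt p(t_1,\dots,t_k)$ or $t_1=t_2$, or the
negation of one. The symbols $\mathtt R$ take literals and second-order
variables as arguments. Formulae are built with equality, Boolean connectives
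and quantifiers of both orders.

A \emph{structure} gives a non-empty domain for each sort, a value for each
constant and a relation for each $\mathtt p$. It interprets each $\mathtt R$ as
a relation on the set $I$ of formal expressions $\mathtt p(e_1,\dots,e_k)$ and
$\neg\mathtt p(e_1,\dots,e_k)$, where the $e_j$ are domain elements of the
appropriate sorts. Second-order variables range over $I$. First-order formulae
have their usual meaning. Of the remaining semantics we need only that each
sentence is either true or false in each structure.

Fix a set $O$ of sentences, the observations, and a class $\mathscr C$ of
structures that share their domains and the values of their constants. Write
$[\Phi]$ for the class of sentences having the same models in $\mathscr C$ as
the sentence $\Phi$.

\begin{lemma}\label{finite-sentences}
If all domains are finite, there are finitely many classes $[\Phi]$.
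\end{lemma}
\begin{proof}
The set $I$ is finite, so each symbol has finitely many interpretations and
$\mathscr C$ is finite. A class $[\Phi]$ is determined by a subset of
$\mathscr C$.
\end{proof}

\subsection{Hypotheses, Graphs and Embeddings}
\begin{definition}
A \emph{hypothesis} is a finite set $H$ of sentences such that $H\cup O$ has a
model in $\mathscr C$. A \emph{formula graph} $G$ consists of a finite set of
literals, its vertices, and, for each $\mathtt R$, a set of tuples of vertices
of the arity of $\mathtt R$, its $\mathtt R$-edges. Its \emph{order} $|G|$ is
the number of vertices. Form the conjunction of all vertices and of
$\mathtt R(l_1,\dots,l_k)$ for all $\mathtt R$ and all $\mathtt R$-edges
$(l_1,\dots,l_k)$. If its existential closure constitutes a hypothesis, $G$ is a
\emph{hypothesis graph}. \fin
\end{definition}

A \emph{substitution} $\alpha$ is a sort-preserving map on first-order terms
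that fixes the constants. It acts argument by argument on literals, equalities
included, and hence on graphs. Write $G\subseteq G'$ if all vertices and
$\mathtt R$-edges of $G$ are vertices and $\mathtt R$-edges of $G'$.

\begin{definition}
A formula graph $G$ \emph{embeds} into $G'$ if $\alpha G\subseteq G'$ for an
injective substitution $\alpha$. It is \emph{isomorphic} to $G'$ if
$\alpha G=G'$ for a bijective one. We write $[G]$ for its isomorphism class.
\fin
\end{definition}
\noindent
The definitions in \cite{motoura} also list the map on vertices, which $\alpha$
determines. An injective substitution preserves the numbers of vertices and of
edges, and it sends variables to variables.

\begin{lemma}\label{graphs}
\begin{enumerate}
\item[(a)] For each $n$, there are finitely many classes $[G]$ with $|G|\le n$.
\item[(b)] Formula graphs that embed into each other are isomorphic.
\end{enumerate}
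\end{lemma}
\begin{proof}
A sort-preserving injection $f$ from a finite set $A$ of variables to variables
extends to a bijective substitution. Indeed, sort by sort, map $f(A)\setminus A$
bijectively onto the equally large set $A\setminus f(A)$, and fix all terms
outside $A\cup f(A)$.

(a) Let $r$ bound the number of arguments of a literal. Reserve $rn$ variables
of each sort, or all of them if there are fewer. A graph of order at most $n$
has at most $rn$ variables, so it is isomorphic to one that uses only reserved
variables. Over these there are finitely many literals, hence finitely many
graphs.

(b) The two graphs $G$ and $G'$ have the same finite numbers of vertices and of
edges, so an embedding $\alpha G\subseteq G'$ is an equality. Now replace
$\alpha$ by a bijective substitution that agrees with it on the variables of
$G$.
\end{proof}

\section{User-Feedback Dialogue Protocols}\label{sec:protocols}
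We first define the two types of protocol together and prove the generic
theorem. We then apply it to hypotheses and to hypothesis graphs.

\subsection{Basic and Simple Protocols}
Let $\mc X$ be a set of \emph{candidates}, $P$ a set of \emph{properties} and
$\Prop:\mc X\to\wp(P)$ any function. A candidate $X$ \emph{has} $p$ if
$p\in\Prop(X)$, and a set of candidates \emph{shows} $p$ if some member has it.
Two candidates \emph{differ on} $p$ if exactly one of them has $p$; they
\emph{differ} if they differ on some property. A \emph{feedback} is a pair
$(p,f)$ with $p\in P$ and $f\in\{pos,neg,neutral\}$. It \emph{excludes} $X$ if
$f=pos$ and $X$ lacks $p$, or if $f=neg$ and $X$ has $p$.

Consider an alternating sequence $\mc X_1,\mc F_1,\mc X_2,\mc F_2,\dots$ of sets
of candidates and sets of feedbacks. It may be null, finite or infinite.
Whenever $\mc F_1,\dots,\mc F_{i-1}$ are present, call a property \emph{fresh at
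$i$} if none of them mentions it, and let $\mc W_i$ be the set of candidates
that no feedback in them excludes.

\begin{definition}[Open Sets]
A set of candidates is \emph{open at $i$}
\begin{itemize}
\item for the type $\Basic$, if it shows a property that is fresh at $i$;
\item for the type $\Simple$, if two of its members differ. \fin
\end{itemize}
\end{definition}
\noindent
We omit `at $i$' when speaking of $\mc X_i$, $\mc F_i$ or $\mc W_i$.

\begin{definition}[Dialogues]\label{dialogue}
Fix a type and a set $Q\subseteq P$. The sequence is a \emph{$Q$-dialogue} if
each $\mc X_i$ and each $\mc F_i$ occurring in it obeys the following rules.
\begin{enumerate}
\item[(R1)] $\mc X_i\subseteq\mc W_i$, and $\mc X_i$ is non-empty if $\mc W_i$ is.
\item[(R2)] $\mc X_i$ is open if $\mc W_i$ is.
\item[(R3)] If $\mc X_i$ is not open, it ends the sequence.
\item[(U1)] Every property mentioned in $\mc F_i$ is fresh and shown by $\mc X_i$.
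\item[(U2)] $\mc F_i$ is non-empty if $\mc X_i$ shows a fresh property.
\item[(U3)] If $\mc F_i$ is empty, it ends the sequence.
\item[(Q)] If $\mc F_i$ is non-empty, it mentions a member of $Q$.
\item[(S)] For $\Simple$ only: distinct members of $\mc X_i$ differ, and
$\mc F_i$ contains no neutral feedback. \fin
\end{enumerate}
\end{definition}

\begin{remark}
For $Q=P$, rule (Q) is vacuous, and we have exactly the protocols
$\Basic(\Prop)$ and $\Simple(\Prop)$ of \cite{motoura}. Rule (R1) is Definition
4.1 there. For $\Basic$, rules (R2), (R3) and (U1)--(U3) are Conditions 1a, 1b
and 2a--2d of Definition 4.9. For $\Simple$, they are Conditions 1b, 1c and
2b--2e of Definition 4.28, and (S) is Conditions 1a and 2a. Note that, under
(S), $\mc X_i$ is open precisely when it has at least two members. \fin
\end{remark}

\begin{definition}[Errors and Convergence]
Let $\mc T\subseteq\mc X$ be a non-empty set of \emph{targets}.
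\begin{enumerate}
\item A $Q$-dialogue is \emph{towards} $\mc T$ if each of its feedbacks $(p,f)$
is positive when all targets have $p$, negative when none has, and neutral
otherwise.
\item Such a dialogue is \emph{terminal} if it is finite and no set can be
appended to give a $Q$-dialogue of the same type towards $\mc T$.
\item An \emph{error} of a candidate is a property on which it differs from
every target.
\item A terminal dialogue \emph{converges} to $\mc T$ if it ends in a non-empty
set of candidates without errors. \fin
\end{enumerate}
\end{definition}
\noindent
A candidate is without errors exactly when it has each property that all targets
have and lacks each property that all targets lack. Hence this is the
convergence of \cite[Definition 4.5]{motoura}, which asks nothing of
non-terminal dialogues.

\subsection{Generic Results}
\begin{theorem}\label{main}
Fix either type and a set $Q\subseteq P$.
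\begin{enumerate}
\item[(i)] \emph{Halting.} If $Q$ is finite, every $Q$-dialogue is finite.
\item[(ii)] \emph{Convergence.} Let $\mc T\subseteq\mc X$ be non-empty, and a
singleton if the type is $\Simple$. Assume:
\begin{enumerate}
\item[(C)] every candidate that has a property outside $Q$ also has a property
in $Q$ that no target has.
\end{enumerate}
Then every terminal $Q$-dialogue towards $\mc T$ converges to $\mc T$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By (Q) and (U1), each non-empty $\mc F_i$ mentions a new member of $Q$. So
at most $|Q|$ of them are non-empty, and an empty one ends the dialogue.

(ii) Let $\mc D$ be a terminal $Q$-dialogue towards $\mc T$. A feedback on $p$
in $\mc D$ excludes $X$ exactly when $p$ is an error of $X$. Therefore
\begin{equation}\label{invariant}
X\in\mc W_i\iff\text{every error of $X$ is fresh at $i$}.
\end{equation}
In particular $\mc T\subseteq\mc W_i$, since targets have no errors.

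\emph{Step 1: an open $\mc X_i$ shows a fresh member of $Q$.}
First, some $X\in\mc X_i$ has a fresh property $p$. For $\Basic$ this is the
definition. For $\Simple$, take two members that differ on some $p$. One of them
has $p$, and one of them differs on $p$ from the sole target, so $p$ is fresh by
\eqref{invariant}. Now, if $p\notin Q$, then by (C) the candidate $X$ has a
property in $Q$ that is an error of $X$, and this is fresh by \eqref{invariant}.

\emph{Step 2: $\mc D$ ends in a set $\mc X_i$ that is not open.}
After an open $\mc X_i$, we could append a single feedback on the property from
Step 1, labelled as $\mc T$ dictates; for one target the label is not neutral.
If $\mc D$ ended in $\mc F_i$, then $\mc X_i$ would be open by (R3), so
$\mc F_i\ne\emptyset$ by Step 1 and (U2). In that case, and also if $\mc D$ were
null (put $i=0$), we could append a subset of $\mc W_{i+1}$ with exactly one
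member for each value of $\Prop$ on $\mc W_{i+1}$. Such a subset obeys (R1),
(R2) and (S).

\emph{Step 3: this $\mc X_i$ is non-empty and its members have no errors.}
It is non-empty by (R1), because $\mc T\subseteq\mc W_i$. Suppose that
$X\in\mc X_i$ has an error $p$. Then $X$ and any target are members of $\mc W_i$
that differ on $p$, and $p$ is fresh by \eqref{invariant}. So $\mc W_i$ is open
for either type, and (R2) contradicts Step~2.
\end{proof}

For $Q=P$, assumption (C) is vacuous. Thus (ii) contains Theorems 4.12 and 4.35
of \cite{motoura} for an arbitrary function $\Prop$. If $\mc T=\{T\}$,
convergence says that $\Prop(X)=\Prop(T)$ for all $X$ in the last set; for
$\Simple$, that set is then a singleton by (S).

\subsection{Protocols on Hypotheses}
Let $\mc X$ be the set of hypotheses, or any subset of it. Let $P$ consist of
the classes $[\Phi]$, and let $H$ have $[\Phi]$ if every model of $H$ in
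$\mathscr C$ satisfies $\Phi$. Take $Q=P$.

\begin{corollary}\label{cor:hyp}
If all domains are finite, every dialogue of either type on hypotheses is
finite. For arbitrary domains, every terminal dialogue towards a non-empty set
$\mc T$ (a singleton for $\Simple$) converges to $\mc T$. If $\mc T=\{T\}$, the
hypotheses in its last set are equivalent to $T$ in $\mathscr C$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{main}, with Lemma~\ref{finite-sentences} for halting. A
hypothesis implies its own members, so two hypotheses with the same properties
imply each other.
\end{proof}

\subsection{Protocols on Hypothesis Graphs}
Let $\mc X$ be the set of hypothesis graphs, or any subset of it. Let $P$
consist of the classes $[K]$ of all formula graphs, and let $G$ have $[K]$ if
$K$ embeds into $G$. For $n\ge0$, put $Q_n=\{[K]\mid |K|\le n\}$. Rule (Q) for
$Q_n$ is the \emph{$n$-bounded size constraint} of
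\cite[Definition 4.23]{motoura}.

\begin{corollary}\label{cor:graph}
Every $Q_n$-dialogue of either type on hypothesis graphs is finite. Let $\mc T$
be a non-empty set of candidates of order less than $n$ (a singleton for
$\Simple$). Then every terminal $Q_n$-dialogue towards $\mc T$ converges to
$\mc T$. If $\mc T=\{T\}$, the graphs in its last set are isomorphic to $T$.
\end{corollary}
\begin{proof}
We apply Theorem~\ref{main}. The set $Q_n$ is finite by Lemma~\ref{graphs}(a).
A graph with a property outside $Q_n$ has more than $n$ vertices. Any $n$ of
them form an edgeless subgraph that is too large to embed into a target, so (C)
holds. Finally, two graphs with the same properties embed into each other, since
each embeds into itself, and Lemma~\ref{graphs}(b) applies.
\end{proof}
\noindent
The last sentence of the proof equally identifies a single target, of any order,
at the end of a terminal dialogue with $Q=P$.

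\subsection{Ablation Studies: the Assumptions on the Targets}
We finally check that neither assumption on the targets can be removed. In both
examples there is one sort, there are no second-order predicate symbols, $O$ is
empty, and all hypotheses or all hypothesis graphs are candidates. We identify a
graph with its set of vertices.

\begin{example}[A Target of Order $n$]\label{sharp}
Let $n\ge0$, and let $\mathscr C$ consist of a one-element structure in which a
unary predicate $\mathtt p$ holds. For distinct variables $x_1,x_2,\dots$, put
$K_m=\{\mathtt p(x_1),\dots,\mathtt p(x_m)\}$. This is a hypothesis graph, and
its properties are $[K_0],\dots,[K_m]$. Put
\[
\mc Y=\{K_{n+1},K_{n+2}\},\qquad \mc F=\{([K_j],pos)\mid 0\le j\le n\}.
\]
Then $\mc Y,\mc F,\mc Y$ is a $Q_n$-dialogue of both types towards $\{K_n\}$.
Since $[K_{n+1}]$ is fresh, a further set of feedbacks must be non-empty. It must
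then mention a fresh member of $Q_n$ shown by $\mc Y$, and there is none. The
dialogue is therefore terminal, although $[K_{n+1}]$ is an error of both members
of $\mc Y$. Hence `less than $n$' in Corollary~\ref{cor:graph} cannot be relaxed
even to `at most $n$', and \cite[Theorem 4.27]{motoura} needs this assumption.
\fin
\end{example}

\begin{example}[$\Simple$ with Two Targets]
We adapt \cite[Examples 4.31 and 4.32]{motoura}. Let $a,b,c$ be the atoms
$\mathtt{p_1(0)},\mathtt{p_2(0)},\mathtt{p_3(0)}$, and let $\mathscr C$ consist
of the three structures with domain $\{0\}$ that satisfy $(a\lor b)\land c$. Put
$\mc Y=\{\{a\},\{b\}\}$, and choose targets and properties $q,e$ as follows.
\begin{center}
\begin{tabular}{llll}
 & targets & $q$ & $e$\\
\midrule
hypotheses & $\{a\land\neg b\},\ \{\neg a\land b\}$ & $[\top]$ & $[\neg(a\land b)]$\\
graphs & $\{a,c\},\ \{b,c\}$ & $[\emptyset]$ & $[\{c\}]$
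\end{tabular}
\end{center}
In each case both targets have $q$. Besides $q$, the set $\mc Y$ shows only the
two properties given by $a$ and by $b$, and each belongs to exactly one target.
After $\mc Y,\{(q,pos)\},\mc Y$, the user must therefore give a neutral
feedback, which (S) forbids. So this $\Simple$ dialogue is terminal, for $Q=P$
and, on graphs, for every $Q_n$. Yet $e$ is an error of both members of $\mc Y$.
\fin
\end{example}

\section{Conclusion and Future Work}
\paragraph{Conclusion}
Under the conditions of Table~\ref{table}, the halting and convergence theorems
of \cite{motoura} are instances of Theorem~\ref{main}. A dialogue halts because
each round uses up a member of a finite set. It converges because the errors of
a surviving candidate are fresh, and a fresh error keeps the dialogue going.

\paragraph{Future Work}
The proof bounds the number of non-empty feedback sets by $|Q|$, which is
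usually very large. It would be useful to know how far a good choice of the
presented candidates can reduce this number.

\end{document}
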